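# The Price of Deletions in Join-Distinct Estimation over Undirected Graph Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A `Join-Distinct` query counts the distinct tuples in a projection of a join. Stream synopses for such queries are commonly built so that a deleted tuple leaves no trace, and the same synopsis is then used whether or not the stream contains deletions. We ask whether this convenience costs space. We answer the question for the self-join of the edge relation of an undirected graph, which counts the vertex pairs having a common neighbor. For graphs with $m$ edges, the best previous space bounds that we know of are $\tilde O(m^{3/4})$ and $\Omega(m^{1/2})$, due to Ganguly and Saha (2006).

We determine the space complexity up to polylogarithmic factors, for constant accuracy and $O(\log m)$-bit vertex names. One pass over an insert-only stream takes $\tilde\Theta(m^{2/3})$ bits, and a new synopsis attains this bound. One pass over a stream with deletions takes $\tilde\Theta(m^{3/4})$ bits, even if the graph is always simple and the *entire stream* has at most $m$ updates. With two passes, or any larger constant number, deletions are free and the answer is $\tilde\Theta(m^{1/2})$. The lower bounds hold for arbitrary randomized algorithms and every constant approximation factor.

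## 1. INTRODUCTION

Many large graphs, such as call graphs and network-connectivity graphs, are observed as streams of edges. Some of these streams only grow. Others are *update streams*, in which an edge can be withdrawn when a link fails or a session ends. In both cases, a query processor must answer questions from a synopsis much smaller than the graph.

Ganguly, Garofalakis, Kumar, and Rastogi [8] introduced the problem of estimating $|\pi_{A,C}(R(A,B)\bowtie S(B,C))|$ over update streams. As one application, they pointed to counting the vertex pairs that are two steps apart in a massive graph. For an undirected graph with symmetric edge relation $E$, this is the query

```
J =  SELECT COUNT DISTINCT (E1.src, E2.dst)
     FROM E E1, E E2
     WHERE E1.dst = E2.src
```

It gives, for example, the size of a friend-of-a-friend table before the table is built.

The `JD` sketches of [8] depend only on the net contents of the stream, so their cost is the same with and without deletions. This leaves a natural question. *Does `Join-Distinct` estimation itself become harder when tuples can be deleted?* For two unrelated relations, the worst-case space is essentially linear either way, by a reduction from set disjointness. Symmetry makes sublinear space possible for $J$, and we show that here deletions have a polynomial price.

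**Prior Work.** The closest work is that of Ganguly and Saha [10], who estimate the number of vertex pairs joined by a path of length two. For an update stream defining a graph with $m$ edges and $c$ components, they give an algorithm using $\tilde O(m(m-c)^{-1/4})$ space and prove an $\Omega(\sqrt m)$ lower bound. They also show that directed graphs and longer paths require space quadratic in the number of vertices. Amossen, Campagna, and Pagh [2] analyze sampling for general `Join-Distinct` queries, and [21, 23] study the two-party communication cost. The guarantees in [2, 21, 23] are stated in terms of domain sizes and can be linear in $m$ on sparse graphs. We know of no later improvement to either exponent in [10].

Deletions are known to make some other tasks harder, including finding large matchings [3, 7] and reporting a frequent element with witnesses [16]. The usual arguments either insert a large random object and delete much of it [7], or reduce general algorithms to linear sketches [13, 17]. They can require streams much longer than the final input, and this length can matter. Kallaugher and Price [14] show that counting triangles in bounded-degree graphs with linearly many triangles needs polynomial-size linear sketches, but only logarithmic space on update streams of linear length.

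**Our Contributions.** For constant accuracy and $O(\log m)$-bit vertex names, we establish the following space bounds for estimating $J$. The $m^{3/4}$ upper bound and the one-pass form of the $m^{1/2}$ lower bound are from [10].

| | Insert-only streams | Update streams |
|---|---|---|
| One pass | $\tilde\Theta(m^{2/3})$ | $\tilde\Theta(m^{3/4})$ |
| Any constant number $\ge2$ of passes | $\tilde\Theta(m^{1/2})$ | $\tilde\Theta(m^{1/2})$ |

- **A Smaller Synopsis for Insert-Only Streams.** Our *hub sketch* estimates $J$ to relative error $\epsilon$ in $\tilde O(\epsilon^{-2}m^{2/3})$ bits (Theorem 4.3). Edges may arrive in any order and may repeat. The exponent $2/3$ is optimal (Theorem 4.4).

- **An Optimal Lower Bound for Short Update Streams.** With deletions, every one-pass constant-factor estimator needs $\tilde\Omega(m^{3/4})$ bits, even on simple streams of at most $m$ updates (Theorem 4.5). This closes the gap in [10]. The main new tool is a *dilution lemma*: on a suitable stream, an algorithm must divide its memory among many subgraphs, although all but one are almost entirely deleted.

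- **A Two-Pass Estimator.** A second pass reduces the space to $\tilde O(\epsilon^{-9/2}\sqrt m)$, even with deletions. No constant number of passes improves the exponent (Theorem 5.1).

## 2. PRELIMINARIES

This section fixes the stream model, collects the standard tools we use, and reviews the sampling estimator that is our starting point.

### 2.1 Stream Model and Problem Formulation

The vertex set is $[n]$. A stream is a sequence of $\mathrm{poly}(n)$ updates $\langle\{a,b\},\pm1\rangle$ under which no frequency becomes negative. An edge is present if its net frequency is positive. A stream is *insert-only* if every sign is $+1$. It is *simple* if it has no loops and each edge is inserted at most once. Our algorithms allow loops and repetitions, while our lower bounds use simple streams.

Let $E$ be the final symmetric relation, which contains the tuples $(a,b)$ and $(b,a)$ for each edge $\{a,b\}$. Write $N(a)$ for the neighborhood of $a$, $\deg(a)=|N(a)|$, and $N(X)=\bigcup_{a\in X}N(a)$. Define

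$$P=\{(a,c):N(a)\cap N(c)\neq\emptyset\},\qquad J=|P|,\qquad r(a)=|N(N(a))|.$$

Thus $J=\sum_a r(a)$. An *$\epsilon$-estimate* satisfies $|\hat J-J|\le\epsilon J$, and an *$\alpha$-approximation* satisfies $J/\alpha\le\hat J\le\alpha J$, each with probability at least $2/3$. We take $\epsilon\le 1/2$. The median of $O(\log(1/\delta))$ independent copies fails with probability at most $\delta$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$, and $\log$ is base 2. Algorithms are given an upper bound $m$ on the final number of edges.

### 2.2 Basic Synopses and Vertex Sampling

We use three standard tools. Vectors have $\mathrm{poly}(n)$ coordinates, each a nonnegative integer of size $\mathrm{poly}(n)$.

- *Sparse recovery* [9]. A linear sketch of $\tilde O(s)$ bits recovers any vector with at most $s$ nonzero entries.
- *Distinct counting* [15]. A linear sketch of $\tilde O(\epsilon^{-2})$ bits gives the support size of a vector to within a factor $1\pm\epsilon$, with probability at least $1-n^{-10}$. Adding sketches that share a seed gives an estimate for the union of the supports.
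- *Limited independence* [5]. If $Y$ is a sum of $\kappa$-wise independent variables in $[0,1]$, where $\kappa\ge4$ is even, then $\Pr[|Y-\mathbf EY|\ge u]\le 8\big((\kappa\,\mathbf EY+\kappa^2)/u^2\big)^{\kappa/2}$.

We describe each algorithm as if it knew a number $M$ with $M\le|E|<4M$. To remove this assumption, run a copy for every power of two $M\le 2m$, stop any copy that exceeds its space bound, and choose a valid copy at the end using a distinct-count sketch of $E$.

Symmetry gives the following inequalities.

**Lemma 2.1.** *(i) $|N(X)|\le\sqrt{|X|J}$ for every vertex set $X$. (ii) $r(a)\le J^{3/4}$ for every $a$. (iii) $|E|\le J$.*

**Proof:** Partition $N(X)$ into sets $Y_b\subseteq N(b)$, for $b\in X$. The sets $Y_b\times Y_b$ are disjoint subsets of $P$, so $|N(X)|^2\le|X|\sum_b|Y_b|^2\le|X|J$. This proves (i), and applying it twice proves (ii).

For (iii), note that $r(a)$ is at least the average degree of the neighbors of $a$. Hence $J\ge\sum_{(a,b)\in E}\deg(b)/\deg(a)$. Pairing $(a,b)$ with $(b,a)$ shows that this sum is at least $|E|$. ∎

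A *$p$-sample* includes each vertex with probability $p$, pairwise independently. It is stored as a hash function.

**Lemma 2.2.** *Let $S,S'$ be independent $p$-samples.*

*(i) If $0\le q(c)\le\Delta$ and $\sum_c q(c)\le J$, then $p^{-1}\sum_{c\in S}q(c)$ has mean $\sum_cq(c)$ and variance at most $\Delta J/p$.*

*(ii) Let $w$ be a $\{-1,0,1\}$-matrix supported in $P$, with at most $\Delta$ nonzeros in each row and column. Then $p^{-2}\sum_{a\in S,c\in S'}w(a,c)$ has mean $\sum_{a,c}w(a,c)$ and variance at most $2\Delta J/p+J/p^2$.*

**Proof:** The means are immediate. In (i), the variance is at most $\sum_cq(c)^2/p$. In (ii), each of the at most $J$ scaled terms has variance at most $p^{-2}$. Two distinct terms are uncorrelated unless they share a row or a column. There are at most $2\Delta J$ such ordered pairs, each with covariance at most $1/p$. ∎

We can now restate the sampling bound of [10] for $J$. Throughout, $C$ denotes a sufficiently large constant.

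**Theorem 2.3** (essentially [10])**.** *One pass over an update stream gives an $\epsilon$-estimate of $J$ in $\tilde O(\epsilon^{-2}m^{3/4})$ bits.*

**Proof:** Take $p=\min\{1,C\epsilon^{-2}M^{-1/4}\}$. With probability at least $0.99$, only $O(pM)$ tuples start in $S\cup S'$, and sparse recovery finds them all. If $p=1$, we have the whole graph. Otherwise apply Lemma 2.2(ii) to the indicator of $P$, with $\Delta=J^{3/4}$. Since $M\le J$, the variance is at most $3\epsilon^2J^2/C$, and Chebyshev's inequality completes the proof. ∎

## 3. SYNOPSIS STRUCTURE AND ESTIMATION ALGORITHM

We now turn to insert-only streams. Sampling at a rate below $M^{-1/4}$ can miss the few vertices with very large $r(a)$. Our synopsis recognizes high-degree vertices as the stream arrives and accounts separately for their later edges. Starting to collect edges at a degree threshold is an idea also used in [16]. Here, those edges are too numerous to store, so we summarize them at their *other* endpoints, of which there are few.

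### 3.1 Our Stream Synopsis: Hub Sketches

Set

$$D=\lfloor M^{1/3}\rfloor,\qquad p=\frac{C}{\epsilon^2D},\qquad \kappa=2\lceil\log n\rceil,\qquad\lambda=64\kappa.$$

If $D<\lambda$ or $p>1$, we store the whole graph, which then takes $\tilde O(\epsilon^{-2}D^2)$ bits. Otherwise, we draw independent $p$-samples $S,S'$ and store every distinct tuple $(a,b)$ with $a\in S\cup S'$.

The synopsis also has one *level* for each threshold $\tau=2^iD$, where $0\le i\le\lceil2\log n\rceil$. A level has two parts.

1. The *monitor* stores the distinct tuples selected by a $\kappa$-wise independent hash function $\phi_\tau$ with selection probability $\lambda/\tau$. A vertex $a$ becomes a *hub* of the level once the monitor holds $\lambda$ tuples $(a,\cdot)$. An arriving tuple $(a,b)$ is *late* if $a$ is already a hub.

2. For each $b$ that has appeared in a late tuple $(a,b)$, a distinct-count sketch $\mathcal Y_\tau[b]$ summarizes the corresponding hubs $a$. All these sketches share a seed. The level is discarded if it acquires more than $2D^2$ of them.

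The samples, the monitor hash functions, and the sketch seed are mutually independent.

**Maintenance.** An inserted edge $\{a,b\}$ is processed by applying the procedure of Figure 1 to both $(a,b)$ and $(b,a)$.

```
procedure HubUpdate( a, b )
begin
1.  if a ∈ S ∪ S' then store (a,b), unless already stored
2.  for each level τ that has not been discarded do
3.      if a is a hub of level τ then
4.          insert a into Y_τ[b], creating this sketch if needed
5.          if a ∈ S ∪ S' then flag (a,b) as late at level τ
6.      if φ_τ selects (a,b) then add (a,b) to the monitor of τ
7.      if level τ has more than 2D² sketches then discard it
end
```
**Figure 1: Hub Sketch Maintenance.**

### 3.2 The Estimator

Fix a level $\tau$. Let $N_\tau(a)\subseteq N(a)$ consist of those $b$ for which some copy of $(a,b)$ was late. Define

$$Q=\{(a,c):N_\tau(a)\cap N(c)\ne\emptyset\}\subseteq P,\qquad q(c)=|\{a:(a,c)\in Q\}|,$$

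$$w(a,c)=\mathbf 1_P(a,c)-\mathbf 1_Q(a,c)-\mathbf 1_Q(c,a).$$

The matrix $w$ is symmetric, takes values in $\{-1,0,1\}$, and is supported in $P$. Summing its entries gives

$$J=2\sum_cq(c)+\sum_{a,c}w(a,c).\tag{1}$$

Both sums can be sampled using the synopsis. For sampled $a$ and $c$, the stored tuples and flags determine $w(a,c)$ exactly. For sampled $c$, adding the sketches $\mathcal Y_\tau[b]$ over $b\in N(c)$ gives an estimate of $q(c)$. Missing sketches and isolated vertices contribute zero. Figure 2 gives the resulting algorithm.

```
procedure HubEstimator
Input:  Hub sketch of an insert-only stream.
Output: Estimate of J.
begin
1.  τ := smallest level not discarded (fail if there is none)
2.  for each non-isolated c ∈ S do
3.      q̂(c) := distinct-count estimate from Σ_{b ∈ N(c)} Y_τ[b]
4.  return( (2/p) Σ_{c ∈ S} q̂(c) + (1/p²) Σ_{a ∈ S, c ∈ S'} w(a,c) )
end
```
**Figure 2: Estimation Algorithm.**

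## 4. ANALYSIS

We first show that some level splits $J$ into two sums that can both be sampled at rate about $1/D$. We then give lower bounds showing that the resulting space is optimal, and that it cannot be achieved with deletions.

### 4.1 Notation

For a level $\tau$, let $H_\tau$ be its final set of hubs and let $\Gamma_\tau=\bigcup_aN_\tau(a)$, both defined as if the level were never discarded. The level survives exactly when $|\Gamma_\tau|\le2D^2$. Call the monitors *accurate* if, at every level $\tau$,

- every hub has degree greater than $\tau/2$, and
- $|N(a)\setminus N_\tau(a)|\le2\tau$ for every vertex $a$.

### 4.2 Space-Usage Analysis

**Lemma 4.1.** *The monitors are accurate with probability $1-O(n^{-2})$.*

**Proof:** A vertex of degree at most $\tau/2$ has at most $\lambda/2$ selected tuples in expectation, and needs $\lambda$ to become a hub. For a vertex of degree at least $2\tau$, the first $2\tau$ distinct tuples include $2\lambda$ selected ones in expectation. If they include at least $\lambda$, all subsequent tuples of that vertex are late. By the tail bound of Section 2.2, each of the two bad deviations has probability at most $8\cdot16^{-\kappa/2}\le8n^{-4}$. Take a union bound over vertices and levels. ∎

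**Lemma 4.2.** *If the monitors are accurate, some level survives. At the smallest surviving level, $q(c)\le2J/D$ for all $c$, and each row and column of $w$ has at most $4J/D$ nonzeros.*

**Proof:** Every $b\in\Gamma_\tau$ is adjacent to a hub, so $r(b)>\tau/2$. Since $\sum_br(b)=J$, we get $|\Gamma_\tau|\le2J/\tau$. Therefore every level $\tau\ge J/D^2$ survives. Also $D^3\le M\le J\le n^2$, so there is a level in $[J/D^2,2J/D^2]$. The smallest surviving level thus satisfies

$$D\le\tau\le2J/D^2.$$

The lower bound on $\tau$ gives $|H_\tau|\le2|E|/\tau\le2J/D$. If $(a,c)\in Q$ then $a$ is a hub, so $q(c)\le|H_\tau|$.

Now fix a row $a$ of $w$. If $w(a,c)=-1$, then $(c,a)\in Q$ and so $c\in H_\tau$. If $w(a,c)=1$, then $c$ has a neighbor in $N(a)\setminus N_\tau(a)$. By Lemma 2.1(i), there are at most $\sqrt{2\tau J}\le2J/D$ such vertices $c$. This bounds the rows, and $w$ is symmetric. ∎

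Condition on accurate monitors. This fixes $\tau$, $q$, and $w$ without affecting the samples or the sketch seed. By Lemmas 2.2 and 4.2, the sampled versions of $\sum_cq(c)$ and $\sum_{a,c}w(a,c)$ have variances at most

$$\frac{2J^2}{Dp}=\frac{2\epsilon^2J^2}{C}\qquad\text{and}\qquad\frac{8J^2}{Dp}+\frac J{p^2}\le\frac{9\epsilon^2J^2}{C}.$$

So, with probability at least $0.99$, both are within $\epsilon J$ of their means. With high probability, every $\hat q(c)$ is also within a factor $1\pm\epsilon$ of $q(c)$. This adds at most $\epsilon(1+\epsilon)J\le2\epsilon J$ to the error in the first sum. By (1), the total error is at most $7\epsilon J$.

In expectation, the samples store $O(pM)=O(\epsilon^{-2}D^2)$ tuples and the monitors store $O(\lambda M/D)=O(\lambda D^2)$. We cap their total at 100 times this bound, adding at most $0.01$ to the failure probability. Each of the $O(\log n)$ levels holds $O(D^2)$ sketches of $\tilde O(\epsilon^{-2})$ bits. Rescaling $\epsilon$ proves the following theorem.

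**Theorem 4.3.** *On an insert-only stream with at most $m$ distinct edges, HubEstimator returns an $\epsilon$-estimate of $J$ using one pass and $\tilde O(\epsilon^{-2}m^{2/3})$ bits.* ∎

### 4.3 Further Discussion and Lower Bounds

A hub sketch cannot process a deletion, because it generally does not know whether the deleted tuple was late. The next two theorems show that its space cannot be reduced substantially and that no synopsis of comparable size supports deletions. Both allow arbitrary randomized algorithms with free access to a read-only random string.

**Theorem 4.4.** *Fix $\alpha\ge1$ and let $n\ge m^3$. Any one-pass algorithm that $\alpha$-approximates $J$ on all simple insert-only streams of at most $m$ updates uses $\Omega(m^{2/3}/\log^{10}m)$ bits.*

**Theorem 4.5.** *Fix $\alpha\ge1$ and let $n\ge m^3$. Any one-pass algorithm that $\alpha$-approximates $J$ on all simple update streams of at most $m$ updates uses $\Omega(m^{3/4}/\log^{13}m)$ bits.*

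The proofs are in Appendix A. We outline them here, ignoring logarithmic factors.

Start with a dense bipartite *block* having $y$ rows and $y^2$ columns. Afterwards, form small random groups of columns and attach about $y$ new vertices to each group. Then $J$ is about $y^4$, and it changes by a large constant factor according to whether a typical row reaches many groups or few. We show that telling these cases apart takes about $y^2$ bits of information about the block. The graph has about $y^3$ edges, which gives the exponent $2/3$.

Now precede the choice of groups by $y$ candidate blocks, only one of which will be used. The algorithm should need $y^3$ bits on a stream of length $y^4$. However, each decoy would itself add $y^4$ to $J$, so the decoys must be deleted, and a linear sketch would simply cancel them.

We prevent this in two ways. First, we leave behind about $y^4$ scattered edges, which add only about $y^4$ to $J$ in total. Second, we grow the blocks out of this background in doubling phases, and make all deletions afterwards. An algorithm that starts a fresh sketch at some phase cannot tell which deletions belong in it. The dilution lemma (Lemma A.3) shows that no other strategy does substantially better than dividing the memory evenly among the blocks.

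## 5. EXTENSIONS

**Multiple Passes.** The price of deletions disappears when the stream can be read twice.

**Theorem 5.1.** *Two passes over an update stream give an $\epsilon$-estimate of $J$ in $\tilde O(\epsilon^{-9/2}\sqrt m)$ bits. For fixed $\alpha$ and $n\ge m$, any constant-pass $\alpha$-approximation needs $\Omega(\sqrt m)$ bits, even on simple insert-only streams of at most $m$ updates.*

**Proof:** Let $d=\lfloor\sqrt{\epsilon M}\rfloor$ and $p=C/(\epsilon^2d)$. If $d<10^4$ or $p>1$, then $M=O(\epsilon^{-5/2}\sqrt M)$ and we recover the whole graph. Otherwise, take independent $p$-samples $S,S'$ and a $(100/d)$-sample $S''$.

The first pass uses sparse recovery to find $N(a)$ for all sampled $a$. With probability at least $0.99$, this involves $O(pM)$ tuples. For each non-isolated sampled $a$, the second pass feeds every update to a tuple $(b,c)$ with $b\in N(a)$ into a distinct-count sketch on $c$. This gives an estimate $\hat r(a)$ of $r(a)$, in total space $\tilde O(\epsilon^{-2}pM)$. We use one seed for all sketches, so $\hat r(a)$ is defined for unsampled vertices too. Condition on a seed for which all these estimates are within a factor $1\pm\epsilon$.

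There are at least $\sqrt{|E|}\ge d$ non-isolated vertices. Rank them by decreasing $\hat r$, breaking ties by name, and let $i$ be the smallest rank in $S''$. By Chebyshev's inequality and a union bound, $d/10^4<i\le d$ with probability at least $0.98$. Let $B$ contain the vertices of rank less than $i$, and let $A$ contain all others. We can classify any sampled vertex by comparing it with the first vertex of $S''$. Every $a\in A$ has $r(a)\le\frac{1+\epsilon}{1-\epsilon}J/i=O(J/d)$, and

$$J=2\sum_{a\in A}r(a)-|P\cap(A\times A)|+|P\cap(B\times B)|.$$

The last term is at most $d^2\le\epsilon J$, and we drop it. Lemma 2.2, with $\Delta=O(J/d)$, estimates the other two terms with variance $O(\epsilon^2J^2/C)$. Using $\hat r$ in place of $r$ adds $O(\epsilon J)$ error. Rescaling $\epsilon$ gives the upper bound.

For the lower bound, we use $L$-party set disjointness. The players hold subsets of $[x]$ that are either pairwise disjoint, or share one common element and are otherwise disjoint. For constant $L$, distinguishing these cases takes $\Omega(x)$ bits of communication [1]. Each player joins $x$ private vertices to every element of his set, giving at most $2x^2$ edges for large $x$. In the first case $J\le(L+1)x^2$, and in the second $J\ge L^2x^2$. Take $L>\alpha^2+1$ and $x=\lfloor\sqrt{m/2}\rfloor$. ∎

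**Other Two-Step Counts.** The value $J$ includes the pair $(a,a)$ for each of the $n_+$ non-isolated vertices. We can estimate $n_+$ with one distinct-count sketch. This transfers all entries of our table to two related counts on loopless graphs.

The first is the number of unordered pairs at distance one or two. Add a loop at each non-isolated vertex, by accompanying each edge update with the same update to the loops at its ends. Call the new query value $J^\circ$. The desired count is $(J^\circ-n_+)/2$. Since $J^\circ\ge2n_+$, the subtraction preserves relative error up to a constant. The lower bounds transfer because $J\le J^\circ\le J+|E|\le2J$.

The second is the path count $P_2=(J-n_+)/2$ of [10], on graphs in which no component is a single edge. A non-isolated vertex that shares a neighbor with no other vertex is the center of a star component. At least $2n_+/3$ vertices therefore do share a neighbor, so $2P_2\le J\le5P_2$ and the upper bounds transfer. For the lower bounds, replace every vertex by two non-adjacent twins. This multiplies $J$ and the stream length by four, and leaves no single-edge component.

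## 6. CONCLUSIONS

For the `Join-Distinct` self-join of an undirected graph, supporting deletions raises the optimal one-pass space exponent from $2/3$ to $3/4$. This holds even when space is measured against the total number of updates. A second pass lowers both exponents to $1/2$. We have not determined the optimal dependence on $\epsilon$, or the one-pass complexity of streams with $m$ updates of which only $d\ll m$ are deletions. For the latter, our theorems give the lower bound $\tilde\Omega(m^{2/3}+d^{3/4})$.

## APPENDIX

## A. LOWER-BOUND PROOFS

Section A.1 constructs a test that requires substantial information about a random block. Section A.2 limits the information an algorithm can retain when deletions are allowed. Section A.3 turns the test into a gap in $J$.

Mutual information $I$ is measured in nats. The squared Hellinger distance is $h^2(\mu,\mu')=\frac12\sum_u(\sqrt{\mu(u)}-\sqrt{\mu'(u)})^2$. The function $h$ is a metric. Its square is at most 1, is jointly convex, does not increase under a common random map, and satisfies $2h^2\le\mathrm{KL}$. We also use the following facts, in which expectations over a cube are uniform.

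**(F1)** Let a bit $\xi$ take each value with probability at least $1/3$, and let $\mu_0,\mu_1$ be the laws of $Z$ given $\xi$. Then $h^2(\mu_0,\mu_1)\le3I(\xi;Z)$. Indeed, if $\mu$ is the law of $Z$, then $I(\xi;Z)\ge\frac23\big(h^2(\mu_0,\mu)+h^2(\mu_1,\mu)\big)\ge\frac13h^2(\mu_0,\mu_1)$.

**(F2)** *Logarithmic Sobolev inequality* [12]. For $f:\{0,1\}^\Omega\to[0,\infty)$, writing $X^{\oplus z}$ for $X$ with coordinate $z$ flipped,

$$\mathbf E[f\ln f]-\mathbf Ef\,\ln\mathbf Ef\le\tfrac12\sum_{z\in\Omega}\mathbf E\Big(\sqrt{f(X)}-\sqrt{f(X^{\oplus z})}\Big)^2.$$

**(F3)** *Hypercontractivity* (see [18]). For $F:\{0,1\}^V\to\mathbb R$ with Fourier coefficients $\hat F(U)$, and $0\le\rho\le1$, we have $\sum_{U\subseteq V}\rho^{|U|}\hat F(U)^2\le\|F\|_{1+\rho}^2$.

### A.1 A Test That Needs Information

This section combines moment matching, as used for distinct counting from samples [19], with the Fourier method for hidden matchings and random subsets [6, 11, 22]. The weights in the first lemma adapt Špalek's dual polynomial for OR [20].

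Fix integers $L\ge6$ and $k\ge1$, and put $t=4L^2k^4$.

**Lemma A.1.** *There are distributions $\mu_0,\mu_1$ on $[0,1/(2\sqrt t)]$ whose first $k$ moments agree, such that $\mu_0(\{0\})\ge1-4/L$ and $\mu_1$ is supported on values at least $1/t$.*

**Proof:** Take the $k+2$ nodes $0,1,L,4L,\dots,k^2L$. Give node $u$ a weight proportional to $\prod_{u'\ne u}(u-u')^{-1}$, scaled so that node 0 has weight 1. By Lagrange interpolation, these weights annihilate all polynomials of degree at most $k$. Their signs alternate, so node 1 has negative weight. The weight of $Lj^2$ has absolute value

$$\frac1{Lj^2-1}\prod_{i\in[k],\,i\ne j}\frac{i^2}{|j^2-i^2|}=\frac1{Lj^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{(L-1)j^2}.$$

These bounds sum to at most $4/L$. The positive and negative parts of the weights have equal mass. Normalize them to obtain $\mu_0$ and $\mu_1$, and divide all nodes by $t$. The largest node becomes $Lk^2/t=1/(2\sqrt t)$. ∎

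**The Marking Experiment.** Let $x=2gt$, and let $X$ be a uniformly random $y\times x$ binary matrix. Let $Y$ be any discrete random variable jointly distributed with $X$. Independently of $(X,Y)$, choose a uniformly random sequence $T=(T_1,\dots,T_g)$ of disjoint $t$-subsets of the columns. A *cell* is a set of entries $\{a\}\times T_i$.

In experiment $v\in\{0,1\}$, each cell independently draws $\theta\sim\mu_v$. Each 1-entry of the cell is then independently *spared* with probability $\theta$, and is *marked* otherwise. Let $R$ be the set of marked entries.

**Lemma A.2.** *Suppose $\sigma:=x/(4t^2)\ge1$. The total variation distance between the laws of $(Y,T,R)$ in the two experiments is at most*

$$\frac{I(X;Y)+1}{\sigma}+9gy\,2^{-k}.$$

**Proof:** *Truncation.* Let $f_Y$ be the density of $X$ given $Y$, relative to the uniform measure. The variable $\ln f_Y(X)$ has mean $I(X;Y)$. Its negative part has mean at most 1, since $u\ln(1/u)\le1$. Hence the event $f_Y(X)>\mathrm e^\sigma$ has probability at most $(I(X;Y)+1)/\sigma$.

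Remove this event from both experiments and fix a value of $Y$. Now $X$ has a sub-probability density $f$ with $0\le f\le\mathrm e^\sigma$. It suffices to bound the $\ell_1$ distance between the two resulting measures on $(T,R)$ by $17gy2^{-k}$. We switch the $gy$ cells from $\mu_0$ to $\mu_1$ one at a time, and bound each step by $17\cdot2^{-k}$.

*One cell.* Consider the step for $\{a\}\times T_i$. Let $V$ be the set of columns outside the other groups, so $|V|\ge x/2$. Let $O$ consist of the other groups and all entries of $X$ outside $\{a\}\times V$. The marks in all other cells are generated from $(O,T_i)$ by the same random map before and after the step. We therefore need only compare the measures on $O$, $T_i$, and the marks in this cell.

Use the reference measure under which $X$, $T$, and the $t$ mark indicators of this cell are independent and uniform. Given $O$, the set $T_i$ is a uniform $t$-subset of $V$. Let $F=F_O$ be the restriction of $f$ to the remaining entries $\{0,1\}^V$. Then $0\le F\le\mathrm e^\sigma$ and $\mathbf E_O\mathbf EF\le1$.

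For a fixed $\theta$, marking one bit turns its density $\psi$ into the density $\psi'$ of its mark indicator, where

$$\psi'(0)=\psi(0)+\theta\psi(1),\qquad\psi'(1)=(1-\theta)\psi(1).$$

With $\chi(u)=(-1)^u$, this map sends $1$ to $1+\theta\chi$ and sends $\chi$ to $(1-\theta)\chi$. The density we must study is consequently

$$\Phi(\theta)=\sum_{U\subseteq T_i}\hat F(U)\prod_{b\in U}(1-\theta)\chi_b\prod_{b\in T_i\setminus U}(1+\theta\chi_b),$$

where $\chi_b$ is evaluated at the mark indicator of $(a,b)$. This is a polynomial in $\theta$ with coefficients in $L^1$ of the reference measure.

*A bound on a circle.* Let $\theta$ be complex with $|\theta|=t^{-1/2}$. Then $|1-\theta|\le2$ and $\mathbf E|1+\theta\chi_b|\le(1+1/t)^{1/2}$. Also $\Pr[U\subseteq T_i]\le(t/|V|)^{|U|}$. For fixed $O$, the Cauchy–Schwarz inequality gives

$$\mathbf E|\Phi(\theta)|\le\sqrt{\mathrm e}\sum_{U\subseteq V}\Big(\frac{2t}{|V|}\Big)^{|U|}|\hat F(U)|\le\sqrt{\mathrm e}\,\Big(1+\frac{4t^2\sigma}{|V|^2}\Big)^{|V|/2}\Big(\sum_U\sigma^{-|U|}\hat F(U)^2\Big)^{1/2}.$$

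The middle factor is at most $\exp(x/(2|V|))\le\mathrm e$. By (F3) and $F^{1/\sigma}\le\mathrm e$, the last factor is at most

$$\|F\|_{1+1/\sigma}\le(\mathrm e\,\mathbf EF)^{\sigma/(\sigma+1)}\le1+\mathrm e\,\mathbf EF.$$

Averaging over $O$ yields $\|\Phi(\theta)\|_1\le\mathrm e^{3/2}(1+\mathrm e)<17$.

*Cancellation.* Write $\Phi(\theta)=\sum_jc_j\theta^j$. Cauchy's integral formula gives $\|c_j\|_1\le17t^{j/2}$. The $j$th moments of $\mu_0$ and $\mu_1$ agree for $j\le k$, and otherwise differ by at most $(2\sqrt t)^{-j}$. Therefore

$$\Big\|\int\Phi\,d\mu_0-\int\Phi\,d\mu_1\Big\|_1\le\sum_{j>k}17\cdot2^{-j}=17\cdot2^{-k}.\qquad∎$$

### A.2 The Dilution Lemma

Let $\Omega$ be the edge set of a fixed graph, with $\omega=|\Omega|$. Let $K,k$ be positive integers with $2^k\ge\omega^2$, and put $\eta=2^{-k-1}$. Take $K2^{k-1}$ vertex-disjoint copies of the graph, called *blocks*. Label every edge of every block independently, as follows.

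| Label | *void* | *ghost* | *permanent* | $j\in\{1,\dots,k\}$ |
|---|---|---|---|---|
| Probability | $\frac12-\eta$ | $\eta$ | $\eta$ | $2^{j-1}\eta$ |

Independently, choose a uniformly random ordering $\pi$ of the blocks. Let $\mathcal B_j$ be the set of the first $K2^{k-j}$ blocks, and let $\star$ be the first block. Thus $\mathcal B_1$ contains all blocks, and

$$|\mathcal B_j|\cdot2^{j-1}\eta=K/4\quad\text{for every }j.\tag2$$

The *dilution stream* has the following parts.

- *Phase 1* inserts all edges labeled permanent or 1.
- *Phase $j$*, for $j=2,\dots,k$, inserts the edges labeled $j$ in the blocks of $\mathcal B_j$.
- The *clean-up* deletes every inserted edge that has a numerical label and lies outside $\star$.

Within each part, edges appear in a fixed order that does not depend on the labels or on $\pi$.

Afterwards, the blocks other than $\star$ contain only their permanent edges. Let $X\in\{0,1\}^\Omega$ record the edges present in $\star$. The permanent and numerical labels have total probability $2^k\eta=1/2$, so $X$ is uniform.

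**Lemma A.3.** *Let $Z$ be the memory state of a deterministic $s$-bit algorithm after the dilution stream. Then $I(X;\pi,Z)\le12k^2s/K+k$.*

**Proof:** The idea is to remove an edge from $\star$ by moving its insertion one phase earlier at a time, and finally turning it into a ghost. Each move changes one of many independent bits that the algorithm must treat alike. As in [4], we measure the effect of a move by Hellinger distance.

*Reduction to single moves.* Fix $z\in\Omega$, write $(\star,z)$ for its copy in $\star$, and let $X_{-z}$ be the rest of $X$. For a label $u$, let $\Lambda^z_u$ be the law of $(X_{-z},\pi,Z)$ given that $(\star,z)$ has label $u$. Void and ghost edges never appear, so these two labels give the same law, which we call $\Lambda^z_0$. Nothing is deleted from $\star$, so the permanent label gives $\Lambda^z_1$. Hence the law given $X_z=0$ is $\Lambda_0^z$, and the law given $X_z=1$ is a mixture $\bar\Lambda^z$ of $\Lambda^z_1,\dots,\Lambda^z_k$.

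For each value $o$ of $(\pi,Z)$, apply (F2) to $f(X)=\Pr[(\pi,Z)=o\mid X]$, and sum over $o$. Then use convexity, the triangle inequality, and Cauchy–Schwarz. This gives

$$I(X;\pi,Z)\le\sum_zh^2(\Lambda^z_0,\bar\Lambda^z)\le k\sum_{j=1}^k\sum_zh^2(\Lambda^z_{j-1},\Lambda^z_j).\tag3$$

*The hidden bits of move $j$.* Fix $j$. Its *label pair* is {ghost, permanent} if $j=1$, and $\{j-1,j\}$ otherwise. Call an edge *hidden* if it lies in a block of $\mathcal B_j$ and its label belongs to this pair. Let $W$ consist of $\pi$, the set of hidden edges, and the labels of all other edges. Given $W$, the labels of the hidden edges are independent, and each takes both of its values with probability at least $1/3$.

Let $Z_j$ be the memory state after phase $j$. For a hidden edge $\xi$, let $\gamma_\xi(W)$ be the squared Hellinger distance between the laws of $Z_j$ given $W$ and each of the two labels of $\xi$. Put $\gamma_\xi(W)=0$ for other edges. For fixed $W$, independence implies that the mutual informations between $Z_j$ and the individual hidden labels sum to at most the entropy of $Z_j$. By (F1),

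$$\sum_\xi\gamma_\xi(W)\le3s.$$

The stream through phase $j$ depends on $\pi$ only through the sets $\mathcal B_1,\dots,\mathcal B_j$. The same is therefore true of the numbers $\gamma_\xi(W)$. Given these sets and all labels, $\star$ is uniform in $\mathcal B_j$. Thus

$$\sum_z\mathbf E\,\gamma_{(\star,z)}(W)\le3s/|\mathcal B_j|.\tag4$$

*From $Z_j$ to the final state.* Conditioning on either label of the pair at $(\star,z)$ gives $W$ the same law, namely its law given that $(\star,z)$ is hidden.

Moreover, $W$ determines the whole stream after phase $j$. If $j=1$, hidden edges are never touched again. If $j\ge2$, a hidden edge has been inserted by the end of phase $j$ under either label, because $\mathcal B_j\subseteq\mathcal B_{j-1}$. It is then deleted in the clean-up exactly when it lies outside $\star$. So $Z$ is a function of $(W,Z_j)$.

If $j\ge2$, then $W$ also determines $X_{-z}$. If $j=1$, it does so unless $\star$ has a second hidden edge, an event of conditional probability at most $2\eta\omega\le1/\omega$. On this event we use $h^2\le1$. Convexity and data processing now give

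$$h^2(\Lambda^z_{j-1},\Lambda^z_j)\le\frac{\mathbf E\,\gamma_{(\star,z)}(W)}{\Pr[(\star,z)\text{ is hidden}]}+\frac{\mathbf 1[j=1]}\omega.$$

The denominator of the first term is at least $2^{j-1}\eta$. Summing over $z$ and using (2) and (4) gives at most $12s/K+\mathbf 1[j=1]$. Substituting in (3) completes the proof. ∎

### A.3 Proofs of Theorems 4.4 and 4.5

Let $m$ be sufficiently large in terms of $\alpha$. Set $L=\lceil2500\alpha^2\rceil$, $k=\lceil2\log m\rceil$, and $t=4L^2k^4$. For an integer $K$ chosen below, put

$$\ell=2tLK,\qquad y=L\ell,\qquad g=L^2K^2,\qquad x=2gt,\qquad J_0=g\ell^2.$$

These choices give

$$y^2\le J_0,\qquad x^2=Kxy=J_0,\qquad\ell gy=LJ_0,\qquad\sigma=\frac x{4t^2}=\frac{K^2}{8k^4}.\tag5$$

Both constructions use $y$ row vertices, $x$ column vertices, and $\ell$ new *outer* vertices for each of the $g$ groups.

**The Insert-Only Stream.** Let $K$ be the largest integer with $2xy\le m$, so that $K=\Theta((m/k^8)^{1/3})$. Use the marking experiment with a one-row matrix $X\in\{0,1\}^{1\times x}$. First join all $y$ row vertices to each column $b$ with $X_b=1$, and let $Y$ be the resulting memory state. Then, for each $i$, join the outer vertices of group $i$ to every unmarked column of $T_i$. There are at most $xy+gt\ell\le m$ insertions.

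**The Update Stream.** Let $K$ be the largest integer with $100kJ_0\le m$, so that $K=\Theta((m/k^9)^{1/4})$. First run the dilution stream, with $\Omega$ the edge set of the complete bipartite graph on $y$ rows and $x$ columns. This is allowed because $2^k\ge m^2\ge(xy)^2$. Let $Y=(\pi,Z)$. Apply the marking experiment to the matrix $X$ of block $\star$, and delete the marked edges. Then, for each $i$, join the outer vertices of group $i$ to all columns of $T_i$ in $\star$.

By (2) and (5), the dilution stream has $(k+1)J_0/4$ insertions in expectation. Each inserted edge is deleted at most once, and there are $gt\ell\le J_0$ edges at outer vertices. The expected length is thus at most $kJ_0$, and the length exceeds $m$ with probability at most $0.01$. The construction uses $K2^{k-1}(x+y)+g\ell\le m^3$ vertex names. Both streams are simple.

**The Gap in $J$.** Call a cell *live* if it contains a spared entry, and let $\nu$ be the fraction of live cells. In both constructions, a row vertex and an outer vertex have a common neighbor exactly when the corresponding cell is live. Such pairs contribute exactly $2\ell gy\,\nu=2LJ_0\nu$ to $J$.

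The other pairs among row, column, and outer vertices are row–row pairs, column–column pairs, and outer pairs within one group. Together they contribute at most $y^2+x^2+g\ell^2\le3J_0$.

In the update stream, the blocks other than $\star$ also contribute. One with $b$ permanent edges contributes at most the sum of its squared degrees, which is at most $2b^2$. Here $\mathbf Eb^2\le xy\eta+(xy\eta)^2\le2xy\eta$. Their total expected contribution is therefore at most $K2^{k-1}\cdot4xy\eta=J_0$.

In experiment 0, Lemma A.1 gives $\mathbf E\nu\le4/L$. So $\mathbf EJ\le12J_0$, and $J\le1200J_0$ with probability at least $0.99$.

In experiment 1, given $T$, the cells are independently live with probability at least $1-(1-1/(2t))^t>0.39$. By Chebyshev's inequality, $\nu\ge1/4$ with probability at least $0.99$. In that case $J\ge LJ_0/2\ge1250\alpha^2J_0$.

**Completing the Proofs.** Consider an $s$-bit $\alpha$-approximation algorithm. We may assume that it reads all its coins from a random string, by adding an $O(\log m)$-bit update counter. Extend it arbitrarily to streams longer than $m$. The probability that its output exceeds $1200\alpha J_0$ differs between the two experiments by at least $1/3-0.04>1/4$. By averaging, fix the random string so that this remains true.

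In both constructions, the output is now a function of $(Y,T,R)$. Since $gy\le m$ and $2^k\ge m^2$, Lemma A.2 implies

$$I(X;Y)\ge\sigma/5-1=\Omega(K^2/k^4).$$

For the insert-only stream, $I(X;Y)\le s$. Hence $s=\Omega(m^{2/3}/k^{28/3})$, which proves Theorem 4.4.

For the update stream, Lemma A.3 gives $I(X;Y)\le12k^2s/K+k$. Hence $s=\Omega(K^3/k^6)=\Omega(m^{3/4}/k^{51/4})$, which proves Theorem 4.5. ∎
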